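# The Number of Subsamples Needed by the Stahel–Donoho Estimator at Elliptical Models

Claude

*Autonomous unpublished manuscript*

The Stahel–Donoho estimator of location and scatter is defined through all projections of $n$ points in $\Re^p$. Stahel's algorithm uses only $N$ directions, each orthogonal to the hyperplane through $p$ randomly chosen observations. We ask how fast $N$ must tend to infinity for the computed and exact estimators to differ by $o_P(n^{-1/2})$. We take $p\ge2$ fixed and the data elliptical, under regularity conditions met by the median, the median absolute deviation, and Huber weights at the normal and Cauchy models. For location, any rate is enough. For the shape of the scatter matrix, the necessary and sufficient condition is $N/n^{(p-1)/(p+3)}\to\infty$, so $o(n)$ directions suffice in every dimension. At the critical rate, subsampling adds an independent normal error, whose variance we obtain. For the size of the matrix the condition is $N/n^{(p-1)/4}\to\infty$. This faster rate is also needed for shape when the directions are uniform on the sphere and the model is not spherical. For fixed $N\ge\max(p,7)$ and Huber weights with exponent 2, the large-sample limit of the standardized shape has mean squared Frobenius error at most $CN^{-(p+3)/(p-1)}$, where $C$ is an absolute constant.

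KEY WORDS: Asymptotic equivalence; Elemental subsets; Multivariate location and scatter; Projection depth; Random quantization.

## 1. INTRODUCTION

The estimator of Stahel (1981) and Donoho (1982) downweights each observation according to how extreme it looks in its least favorable projection. It combines affine equivariance with a high breakdown point. Its limit theory concerns a supremum over all projections, whereas in practice one usually maximizes over a random finite set of them.

Let $X=\{x_1,\dots,x_n\}\subset\Re^p$, with $p\ge2$, and let $\mu$ and $\sigma$ be univariate location and scale statistics. For a subset $\mathcal A$ of the unit sphere $\mathbb S$, put

$$r_{\mathcal A}(x)=\sup_{a\in\mathcal A}\frac{|a'x-\mu(a'X)|}{\sigma(a'X)}. \tag{1}$$

Given a weight function $w$, let $w_i=w(r_{\mathcal A}(x_i))$ and

$$\mathbf t=\frac{\sum_i w_ix_i}{\sum_i w_i},\qquad \mathbf V=\frac{\sum_i w_i(x_i-\mathbf t)(x_i-\mathbf t)'}{\sum_i w_i}. \tag{2}$$

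The exact Stahel–Donoho estimator (SDE) has $\mathcal A=\mathbb S$, and we reserve the notation $(\mathbf t,\mathbf V)$ for it.

In Stahel's algorithm, subsets $I_1,\dots,I_N$ of size $p$ are drawn uniformly from $\{1,\dots,n\}$, independently of each other and of the data. Let $a_j$ be a unit normal to the hyperplane through $\{x_i:i\in I_j\}$. Taking $\mathcal A=\{a_1,\dots,a_N\}$ gives the *subsampling estimator* $(\tilde{\mathbf t},\tilde{\mathbf V})$, which is also affine equivariant.

Maronna and Yohai (1995) proved the $\sqrt n$-consistency of the SDE. Its asymptotic normality was established by Zuo, Cui, and He (2004) for location and by Zuo and Cui (2005) for scatter. Maronna and Yohai also gave values of $N$ that preserve the breakdown point with high probability. They pointed out that this need not make the two estimators behave alike, and they chose $N$ by experiment. Our question is how $N$ must depend on $n$ for the limit theory of the SDE to apply to the estimator that is computed.

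Existing results suggest a pessimistic answer. Hawkins and Olive (2002) showed that elemental resampling lowers the consistency rate of high-breakdown regression estimators. Nagy, Dyckerhoff, and Mozharovskyi (2020) bounded the uniform error of halfspace and projection depths computed from $N$ independent uniform directions. At elliptical models the order is $(\log N/N)^{2/(p-1)}$, which is $o(n^{-1/2})$ only when $N$ outgrows $n^{(p-1)/4}\log n$. For isotropic log-concave data, Briend, Lugosi, and Oliveira (2023) showed that intermediate halfspace depths require exponentially many uniform directions, although $O(p\log p)$ of them approximately locate a center of symmetry. We know of no limit distribution for Stahel's algorithm.

We show that the estimated shape is much more accurate than the weights that produce it. Each outlyingness is underestimated by a relative amount of order $N^{-2/(p-1)}$. At an elliptical model, equivariance makes the mean error the same in all directions, so that it affects only the size of $\tilde{\mathbf V}$. The shape is affected by a fluctuation that is smaller by a factor $N^{-1/2}$.

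This fluctuation is a weighted distortion of a random quantizer on the sphere. For independent points in Euclidean space, limit theorems for such distortions are due to Cohort (2004) and Yukich (2008). The same order of variance occurs for random inscribed polytopes, and our use of the Efron–Stein inequality follows Reitzner (2003). Two additional difficulties arise here: the directions depend on each other and on the points being weighted, and we want a bound that is uniform in $p$.

Section 2 gives the rates required of $N$ and the limit distribution of the subsampling error. Section 3 compares Stahel's directions with uniform ones. Section 4 gives a dimension-free bound for fixed $N$, and Section 5 collects the conclusions. The proofs are in Appendix A, and the variance constant is evaluated in Appendix B.

## 2. ASYMPTOTIC BEHAVIOR

### 2.1 Model and Assumptions

Let $x_i=\Sigma^{1/2}y_i+b$, where $\Sigma$ is positive definite and the $y_i$ are iid copies of a spherical vector $y$ with a density. Put $R=\|y\|$. Let $\mu_n(a)$ and $\sigma_n(a)$ be the values of $\mu$ and $\sigma$ at $a'y_1,\dots,a'y_n$. We normalize $\Sigma$ so that the limit of $\sigma_n(a)$ is 1.

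*Assumption 1.* For all real $k$ and $l$, $\mu(kz+l)=k\mu(z)+l$ and $\sigma(kz+l)=|k|\sigma(z)$. There are functions $\psi_1,\psi_2$ of bounded variation, with $E\psi_1(a'y)=E\psi_2(a'y)=0$, such that uniformly in $a\in\mathbb S$,

$$\mu_n(a)=\frac1n\sum_i\psi_1(a'y_i)+o_P(n^{-1/2}),\qquad \sigma_n(a)=1+\frac1n\sum_i\psi_2(a'y_i)+o_P(n^{-1/2}).$$

*Assumption 2.* The function $w$ is positive, continuous, and nonincreasing on $[0,\infty)$, and is continuously differentiable outside a finite set. Both $(1+r)^2w(r)$ and $(1+r)^3|w'(r)|$ are bounded.

For $k=0,2$, define

$$m_k=E\{R^kw(R)\},\qquad \gamma_k=-E\{R^{k+1}w'(R)\}/m_k. \tag{3}$$

Assumption 1 holds for the median and the median absolute deviation (MAD) if the density of $a'y$ is continuous, and is positive at 0 and at the MAD (Zuo and Cui 2005, lemma 3.4). Assumption 2 holds for the Huber weights $w(r)=\min\{1,(c_0/r)^q\}$ with $c_0>0$ and $q\ge2$. For these weights, $\gamma_k/q$ is the probability of $\{R>c_0\}$ after tilting the law of $R$ by $R^kw(R)$. Hence $0<\gamma_0<\gamma_2<q$ whenever $0<P(R>c_0)<1$. No moments of $R$ are required.

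Define the *size* and the standardized *shape* of $\mathbf V$ by

$$v=\operatorname{tr}(\Sigma^{-1}\mathbf V)/p,\qquad \mathbf S=\Sigma^{-1/2}\mathbf V\Sigma^{-1/2}/v, \tag{4}$$

and define $\tilde v$ and $\tilde{\mathbf S}$ in the same way from $\tilde{\mathbf V}$. The true shape is $\mathbf I$. Matrix norms are Frobenius norms.

### 2.2 Equivalence With the Exact Estimator

**Theorem 1.** Let Assumptions 1 and 2 hold, let $p$ be fixed, and let $N=N_n\to\infty$.

(a) $\tilde{\mathbf t}-\mathbf t=o_P(n^{-1/2})$.

(b) If $\gamma_2>0$, then $\tilde{\mathbf S}-\mathbf S=o_P(n^{-1/2})$ if and only if

$$N/n^{(p-1)/(p+3)}\to\infty. \tag{5}$$

(c) If $\gamma_2\ne\gamma_0$, then $\tilde v-v=o_P(n^{-1/2})$ if and only if

$$N/n^{(p-1)/4}\to\infty. \tag{6}$$

*Table 1. Critical Exponents of $n$ in Theorem 1*

| $p$ | 2 | 4 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| Shape | .20 | .43 | .56 | .69 | .83 |
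| Size | .25 | .75 | 1.25 | 2.25 | 4.75 |

### 2.3 Distribution of the Subsampling Error

From now on write

$$d=p-1,\qquad \alpha=\frac2{p-1},\qquad c_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p+1)/2)},$$

so that $1+2\alpha=(p+3)/(p-1)$. Let $dz$ be Lebesgue measure on $\Re^d$, scaled so that the unit ball has measure 1. Let $\omega(z,s,s_*)$ be the measure of the intersection of the balls with centers $0,z$ and radii $s,s_*$. Put

$$\tau=\int_0^\infty\!\!\int_0^\infty\!\!\int_{\Re^d}4ss_*\,e^{-s^d-s_*^d}\big(e^{\omega(z,s,s_*)}-1\big)\,dz\,ds\,ds_*,\qquad K_p=\frac{p\,\tau}{4(p+2)c_p^{2\alpha}}. \tag{7}$$

Appendix B shows that $K_2=7\pi^4/16$ and that for all $p$,

$$\alpha^2\Gamma(1+\alpha)^2\le\tau\le 2\alpha^2\Gamma(2+2\alpha)/(1+\alpha). \tag{8}$$

Thus $K_p$ has order $p^{-2}$.

Let $\mathbf W$ be the centered normal symmetric matrix of trace 0 such that $\operatorname{var}\operatorname{tr}(\mathbf D\mathbf W)=2\|\mathbf D\|^2$ for every symmetric $\mathbf D$ of trace 0. Its off-diagonal entries have variance 1.

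**Theorem 2.** Under the assumptions of Theorem 1, let $\gamma_2>0$ and $N/n\to0$. Then

$$\tilde{\mathbf S}-\mathbf S=\gamma_2K_p^{1/2}N^{-1/2-\alpha}\,\mathbf W_n+o_P(n^{-1/2}), \tag{9}$$

where $(\sqrt n(\mathbf S-\mathbf I),\mathbf W_n)$ converges in law to $(\kappa^{1/2}\mathbf W^*,\mathbf W)$. Here $\mathbf W^*$ is an independent copy of $\mathbf W$, and $\kappa$ is the asymptotic variance of an off-diagonal entry of the exact shape.

*Remarks.*

1. If $nN^{-(p+3)/(p-1)}\to\ell<\infty$, then $\sqrt n(\tilde{\mathbf S}-\mathbf I)$ converges in law to $(\kappa+\gamma_2^2K_p\ell)^{1/2}\mathbf W$. If $\ell=\infty$, then $\tilde{\mathbf S}$ is still asymptotically normal, but at the slower rate $N^{1/2+\alpha}$.

2. Correlations, principal axes, and Mahalanobis distances divided by their median do not involve the size of the scatter matrix. For these uses the relevant condition is (5).

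3. Maronna and Yohai (1995) used $N=1{,}000$ for $p=6$, with Huber weights and $q=2$. By (8), $K_6<.18$. The asymptotic expression $\gamma_2^2K_6N^{-9/5}$ for the added variance is then below $3\times10^{-6}$, to be compared with $\kappa/n$.

## 3. BIAS AND THE CHOICE OF DIRECTIONS

A common alternative to subsampling is to draw the $N$ directions uniformly on $\mathbb S$, independently of each other and of the data. Call $\hat{\mathbf S}$ the resulting shape. This procedure is not affine equivariant, and its mean error does not cancel.

Let $\nu$ be the uniform probability on $\mathbb S$, and put

$$\mathbf Q(u)=uu'-\mathbf I/p,\qquad f_\Sigma(u)=(\det\Sigma)^{-1/2}(u'\Sigma^{-1}u)^{-p/2}.$$

**Theorem 3.** Under the assumptions of Theorem 1,

$$\hat{\mathbf S}-\mathbf S=N^{-\alpha}\{\mathbf B+o_P(1)\}+o_P(n^{-1/2}),\qquad \mathbf B=\frac{p\gamma_2\Gamma(1+\alpha)}{2c_p^\alpha}\int f_\Sigma^{-\alpha}\mathbf Q\,d\nu. \tag{10}$$

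If $\gamma_2>0$ and $\Sigma$ is not a multiple of $\mathbf I$, then $\mathbf B\neq\mathbf 0$, and $\hat{\mathbf S}-\mathbf S=o_P(n^{-1/2})$ if and only if (6) holds.

For example, let $N=n$, $p>5$, and $\gamma_2>0$, with a nonspherical model. Stahel's directions then reproduce the exact shape to order $n^{-1/2}$, whereas uniform directions do not even give $\sqrt n$-consistency.

## 4. BEHAVIOR FOR A FIXED NUMBER OF SUBSAMPLES

Theorem 2 leaves open the possibility that its rate appears only when $N$ is exponential in $p$. The next theorem rules this out for the error that remains as $n\to\infty$.

**Theorem 4.** Let Assumptions 1 and 2 hold, and suppose that $r|w'(r)|\le qw(r)$ for some $q\ge2$. Fix $N\ge\max(p,2q+3)$. As $n\to\infty$, $\tilde{\mathbf S}$ converges in law to a random matrix $\mathbf S_N$, and

$$E\|\mathbf S_N-\mathbf I\|^2\le C_q\,N^{-(p+3)/(p-1)}, \tag{11}$$

where $C_q$ depends only on $q$. Moreover, for each $p$,

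$$\liminf_{N\to\infty}N^{(p+3)/(p-1)}E\|\mathbf S_N-\mathbf I\|^2\ge\tfrac34\gamma_2^2. \tag{12}$$

*Remarks.*

1. The left side of (11) is a sum over all $p^2$ entries. It is at most $C_q/N$ in every dimension and for every radial distribution.

2. If $\gamma_2>0$, then (12) shows that the exponent in (11) is exact. It also shows that $\tilde{\mathbf S}$ is inconsistent for every sufficiently large fixed $N$.

## 5. CONCLUSIONS

At elliptical models, and under the stated conditions, location, shape, and size make different demands on Stahel's algorithm. Location needs only $N\to\infty$. Shape needs (5), which $N=n$ satisfies in every fixed dimension. Size needs (6). The saving for shape comes from the equivariance of the directions and is lost with uniform ones.

These results concern accuracy at the model. They do not cover a fixed proportion of outliers, for which the symmetry used in the proofs is not available. The values of $N$ that Maronna and Yohai (1995) derived from the breakdown point remain a separate requirement.

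## APPENDIX A: PROOFS OF THE THEOREMS

By equivariance we take $x_i=y_i$. Write $x=Ru$ and $x_i=R_iu_i$, with $u,u_i\in\mathbb S$. The symbols $P_n[\cdot]$ and $P[\cdot]$ denote integration in $x$ under the empirical and true distributions, with everything else held fixed. Positive constants $c$ and $C$ do not depend on $n$ or $N$. Both $n$ and $N$ are taken large, except where $N$ is fixed in the proof of Theorem 4.

Let $\angle(u,a)=\arccos|u'a|$ and $\mathcal B(u,t)=\{a:\angle(u,a)\le t\}$. Then $ct^d\le\nu(\mathcal B(u,t))\le Ct^d$ for $t\le1$, and $\nu(\mathcal B(u,t))\sim c_pt^d$ as $t\to0$. Define

$$\theta_{\mathcal A}(u)=\min\{1,\inf_{a\in\mathcal A}\angle(u,a)\},\qquad \rho=\max(N^{-1/d},n^{-1}).$$

Write $\theta$ when $\mathcal A=\{a_1,\dots,a_N\}$, and $\theta^J$ when only the subsamples contained in $J\subset\{1,\dots,n\}$ are used. We abbreviate $\theta^J$ to $\theta_i$, $\theta_{ik}$, or $\bar\theta_j$ when $J$ is the complement of $\{i\}$, $\{i,k\}$, or $I_j$.

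Call $(I_1,\dots,I_N)$ the *design*. Given the design and the $R_i$, the joint law of the lines spanned by the $a_j$ is rotation invariant. Hence each $a_j$ is uniform up to sign, and the law of $\theta^J(u)$ does not depend on $u$.

**Lemma 1.** For each $s>0$, $E\,\theta^J(u)^s\le C\rho^s$ whenever $|J|\ge n/3$. The same holds with $N-1$ or $N-2$ subsamples.

*Proof.* Fix an integer $k>s$ and $L$ such that $P(1/L\le R\le L)>0$. Split $J$ into $k$ nearly equal parts and the subsamples into $k$ nearly equal groups, and pair each group with a part.

Consider one group and its part $J_*$. For $\rho\le t<1$, let $E_j$ be the event that $I_j\subset J_*$, that all the points of $I_j$ have norms in $[1/L,L]$, and that $\angle(u,a_j)\le t$. Then $\beta=P(E_j)\ge ct^d$. For $j\ne l$, the contribution of $\{I_j\cap I_l=\emptyset\}$ to $P(E_j\cap E_l)$ is at most $\beta^2$.

Given $I_j$, the probability that $|I_j\cap I_l|=m\ge1$ is at most $Cn^{-m}$. Condition on two such subsets and on the points of $I_j$, and let $x_*$ be a common point. On $E_l$, each of the $p-m$ remaining points $x$ of $I_l$ satisfies $a_l'(x-x_*)=0$, and so $|u'(x-x_*)|\le2Lt$. Given $\|x\|\ge1/L$, this confines $u'x/\|x\|$ to an interval of length at most $4L^2t$. For $p\ge3$ this variable has a bounded density, so the conditional probability of $E_l$ is at most $Ct^{p-m}\le Ct^{d-m}$. For $p=2$ the last bound is trivial. Since $nt\ge1$,

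$$P(E_j\cap E_l)-\beta^2\le C\beta\sum_{m=1}^pn^{-m}t^{d-m}\le C\beta^2/(nt).$$

By Chebyshev's inequality, the probability that no $E_j$ of the group occurs is at most $C/(Nt^d)+C/(nt)\le C\rho/t$. These events are independent for the $k$ groups. Thus $P(\theta^J(u)>t)\le C(\rho/t)^k$, and integration gives the result. Replacing $N$ by $N-1$ or $N-2$ changes $\rho$ by a bounded factor. ∎

Because $\theta$ is 1-Lipschitz, Lemma 1 implies that $\sup_u\theta(u)\to0$ in probability.

In the next two lemmas $g(x)$ is any of the functions $1$, a coordinate of $x$, or an entry of $xx'$. Thus $|g(x)|\le(1+R)^2$. Put $e_n(x)=\mu_n(u)+R\{\sigma_n(u)-1\}$.

**Lemma 2.** For any random sets $\mathcal A=\mathcal A_n$ with $\sup_u\theta_{\mathcal A}(u)=o_P(1)$,

$$P_n[w(r_{\mathcal A})g]=P_n[w(R\cos\theta_{\mathcal A}(u))g]-P_n[w'(R)e_ng]+o_P(n^{-1/2}). \tag{A.1}$$

*Proof.* Each $\psi_k$ is a difference of bounded monotone functions, and a monotone function of $a'x$ generates a VC-subgraph class as $a$ varies. Hence $\{\psi_k(a'x):a\in\mathbb S\}$ is a Donsker class (van der Vaart and Wellner 1996, secs. 2.5, 2.6, and 2.10). It is $L^2$-continuous in $a$, because $a'x$ has a density. So $\sqrt n\mu_n$ and $\sqrt n(\sigma_n-1)$ are uniformly bounded in probability and asymptotically equicontinuous on $\mathbb S$.

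We may replace $\mathcal A$ by $\mathcal A\cup(-\mathcal A)$ and drop the absolute value in (1). Uniformly in $a$ and $x$,

$$\frac{a'x-\mu_n(a)}{\sigma_n(a)}=a'x-\mu_n(a)-a'x\{\sigma_n(a)-1\}+(1+R)O_P(n^{-1}).$$

In particular, uniformly in $x$ and over all nonempty sets $\mathcal A$,

$$\big|r_{\mathcal A}(x)-R\sup_{a\in\mathcal A}|a'u|\big|\le(1+R)O_P(n^{-1/2}). \tag{A.2}$$

The supremum here equals $\cos\theta_{\mathcal A}(u)$ when $\theta_{\mathcal A}(u)<1$.

Let $\mathcal K\subset(0,\infty)$ be a compact set that avoids the exceptional points of $w$. For $R\in\mathcal K$, only directions with $a'u\ge\cos\theta_{\mathcal A}(u)-O_P(n^{-1/2})$ matter in (1). These are uniformly within $o_P(1)$ of $u$. By equicontinuity,

$$r_{\mathcal A}(x)=R\cos\theta_{\mathcal A}(u)-e_n(x)+o_P(n^{-1/2})$$

uniformly for $R\in\mathcal K$. The mean value theorem shows that

$$w(r_{\mathcal A}(x))-w(R\cos\theta_{\mathcal A}(u))+w'(R)e_n(x)$$

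is $o_P(n^{-1/2})$ uniformly for $R\in\mathcal K$. For all $R$ at which it is defined, this expression is bounded by $(1+R)^{-2}O_P(n^{-1/2})$, by (A.2), Assumption 2, and $\cos1>1/2$. Since $P(R\notin\mathcal K)$ can be made arbitrarily small, (A.1) follows. ∎

Put $f(x,t)=\{w(R\cos t)-w(R)\}g(x)$. Assumption 2 gives $|\partial f/\partial t|\le Ct$ wherever the derivative exists. Hence, for all $x$,

$$|f(x,t)-f(x,t_*)|\le C|t^2-t_*^2|,\qquad t,t_*\in[0,1]. \tag{A.3}$$

The next lemma handles the dependence between the directions and the points being weighted. Its first step is the leave-two-out argument used for deleted estimates by Devroye and Wagner (1979).

**Lemma 3.** If $N\to\infty$, then $(P_n-P)[f(x,\theta(u))]=o_P(n^{-1/2})$.

*Proof.* Let $\xi_i=f(x_i,\theta_i(u_i))-P[f(x,\theta_i(u))]$, and define $\xi_{ik}$ in the same way with $\theta_{ik}$ in place of $\theta_i$. Both have mean 0 given everything except $x_i$, and $\xi_{ik}$ does not involve $x_k$. Therefore, for $i\ne k$,

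$$E\,\xi_i\xi_k=E(\xi_i-\xi_{ik})(\xi_k-\xi_{ki}).$$

Conditional centering does not increase a second moment, so (A.3) yields

$$E\Big(\sum_i\xi_i\Big)^2\le C\sum_iE\,\theta_i(u_i)^4+C\sum_iE\sum_{k\ne i}\{\theta_{ik}(u_i)^2-\theta_i(u_i)^2\}^2.$$

A term of the inner sum vanishes unless $k$ belongs to every subsample attaining $\theta_i(u_i)$, and all terms vanish if $\theta_i(u_i)=1$. So at most $p$ terms are nonzero. If $J_1,J_2$ are two halves of $\{1,\dots,n\}\setminus\{i\}$, then $\theta_{ik}\le\max(\theta^{J_1},\theta^{J_2})$ for every $k$, and these two functions are independent of $x_i$. By Lemma 1 the right side is at most $Cn\rho^4$. Thus $n^{-1}\sum_i\xi_i=o_P(n^{-1/2})$.

By (A.3) and exchangeability, it remains to show that

$$E\{\theta_1(z)^2-\theta(z)^2\}\le C/n, \tag{A.4}$$

both for fixed $z\in\mathbb S$ and for $z=u_1$. If $N>n^d$, this follows from Lemma 1. Otherwise $N\rho^d=1$, and we use

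$$\theta_1(z)^2-\theta(z)^2\le\sum_j1\{1\in I_j\}\,\bar\theta_j(z)^2\,1\{\angle(z,a_j)\le\bar\theta_j(z)\}.$$

Given $I_j\ni1$, the variable $\bar\theta_j(z)$ is independent of $(z,a_j)$, because $\bar\theta_j$ uses other observations and has a rotation-invariant law. Let $H(t)=P(\angle(z,a_j)\le t\mid I_j)$. If $t^2H(t)\le Ct^d$ on $[0,1]$, then by Lemma 1 the sum has mean at most $C(Np/n)\rho^d\le C/n$.

This bound on $H$ is clear if $z$ is fixed, if $p\le3$, or if $t\ge1/2$. In the remaining case, $\angle(u_1,a_j)\le t$ implies, for each of the $d$ other indices $l\in I_j$,

$$|R_lu_l'u_1-R_1|=|u_1'(x_l-x_1)|\le t(R_l+R_1).$$

This forces $R_1\le3R_l$, and hence $|u_l'u_1-R_1/R_l|\le4t$. Given $u_1$ and the norms, these $d$ events are independent and each has probability at most $Ct$. Thus $H(t)\le Ct^d$, and (A.4) follows. ∎

For a function $\varphi$ on $[0,1]$, define

$$\mathbf Z(\varphi)=\int\varphi(\theta(u))\mathbf Q(u)\,d\nu(u).$$

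We use the Efron–Stein inequality in the following form (Boucheron, Lugosi, and Massart 2013, thm. 3.1, applied to each entry). If $\mathbf Z$ is a square-integrable function of independent variables and $\mathbf Z_i$ does not involve the $i$th one, then $E\|\mathbf Z-E\mathbf Z\|^2\le\sum_iE\|\mathbf Z-\mathbf Z_i\|^2$.

Lemmas 4 and 5 also cover the *independent case*, in which the subsamples are pairwise disjoint and $n$ is read as $\infty$. Their proofs are unchanged, with the moment bounds of Lemma 1 supplied by $P(\theta(u)>t)\le\exp(-cNt^d)$.

**Lemma 4.** Let $N\le n^d$ and $s>0$. If $|\varphi(t)|\le t^s$, then

$$E\|\mathbf Z(\varphi)\|^2\le CN^{-2s/d}(N^{-1}+n^{-1}),$$

where $C$ does not depend on $\varphi$.

*Proof.* Given the design, $\mathbf Z(\varphi)$ has mean $\mathbf 0$, since the law of $\theta(u)$ is free of $u$ and $\int\mathbf Q\,d\nu=\mathbf 0$. Let $\mathbf Z_i$ be defined with $\theta_i$ in place of $\theta$. If $\theta(u)\ne\theta_i(u)$, then $\angle(u,a_j)<\theta_i(u)\le\bar\theta_j(u)$ for some $j$ with $i\in I_j$. As $\|\mathbf Q\|\le1$,

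$$\|\mathbf Z(\varphi)-\mathbf Z_i\|\le2\sum_{j:\,i\in I_j}\delta_j,\qquad \delta_j=\int\bar\theta_j(u)^s\,1\{\angle(u,a_j)\le\bar\theta_j(u)\}\,d\nu(u).$$

The Efron–Stein inequality given the design, together with $2\delta_j\delta_l\le\delta_j^2+\delta_l^2$, yields

$$E\|\mathbf Z(\varphi)\|^2\le4\sum_{j,l}E\{|I_j\cap I_l|\,\delta_j^2\}. \tag{A.5}$$

Condition on $a_j$ and on intersecting sets $I_j,I_l$. The function $\bar\theta_j$ is built from the other subsamples and observations. Lemma 1 and Markov's inequality give

$$E[\bar\theta_j(u)^{2s}1\{\bar\theta_j(u)\ge t\}]\le C\rho^{2s}\min(1,\rho/t)^{2d+2}.$$

By Minkowski's inequality, still conditionally,

$$(E\delta_j^2)^{1/2}\le C\rho^s\int\min\{1,\rho/\angle(u,a_j)\}^{d+1}d\nu(u)\le C\rho^{s+d}. \tag{A.6}$$

Finally, $E\sum_{j,l}|I_j\cap I_l|\le pN+p^2N^2/n$ and $\rho^d=1/N$. ∎

**Lemma 5.** Let $\mathbf Z=\int\theta^2\mathbf Q\,d\nu$. If $N\to\infty$ and $N/n\to0$, then $N^{1/2}(c_pN)^\alpha\mathbf Z$ converges in law to $[\tau/\{p(p+2)\}]^{1/2}\mathbf W$.

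*Proof. Step 1: Poisson directions.* Let $\theta_0$ be the function $\theta_{\mathcal A}$ for a Poisson process $\mathcal A$ of intensity $\lambda\nu$, where $\lambda\to\infty$. Put $\eta=(c_p\lambda)^{-1/d}$. Fix a nonzero symmetric $\mathbf D$ of trace 0. For an interval $T\subset(0,\infty)$, define

$$Y_T=\lambda^{1/2}\int u'\mathbf Du\int_T2s\,1\{\theta_0(u)>\eta s\}\,ds\,d\nu(u).$$

Then $EY_T=0$, and $Y_{(0,\infty)}=\lambda^{1/2}(c_p\lambda)^\alpha\operatorname{tr}(\mathbf D\int\theta_0^2\mathbf Q\,d\nu)$.

For $s,s_*<1/\eta$, put $\mathcal B=\mathcal B(u,\eta s)$ and $\mathcal B_*=\mathcal B(u_*,\eta s_*)$. The indicators at $(u,s)$ and $(u_*,s_*)$ have covariance

$$e^{-\lambda\nu(\mathcal B)-\lambda\nu(\mathcal B_*)}\{e^{\lambda\nu(\mathcal B\cap\mathcal B_*)}-1\}.$$

This vanishes when $\angle(u,u_*)>\eta(s+s_*)$, and it is at most $\exp\{-c\max(s,s_*)^d\}$. Give $u_*$ normal coordinates $\eta z$ around $u$, identifying antipodal points. Then $\lambda\,d\nu(u_*)\to dz$, $\lambda\nu(\mathcal B)\to s^d$, and $\lambda\nu(\mathcal B\cap\mathcal B_*)\to\omega(z,s,s_*)$. By dominated convergence,

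$$\operatorname{var}Y_T\to\tau_T\int(u'\mathbf Du)^2d\nu=\frac{2\tau_T\|\mathbf D\|^2}{p(p+2)},$$

where $\tau_T$ is the integral in (7) restricted to $s,s_*\in T$.

Take $T=(0,L]$, and partition $\mathbb S$ into the $O(\lambda)$ Voronoi cells of a maximal $\eta$-separated set for $\angle$. Each cell contributes $O(\lambda^{-1/2})$ to $Y_T$, and its contribution depends only on the Poisson points within distance $L\eta$ of it. The contributions therefore have a dependency graph of bounded degree.

A sum of $m$ variables bounded by $\beta$, with such a graph and with variance bounded away from 0, is asymptotically normal if $m\beta^3\to0$ (Baldi and Rinott 1989). Here $m\beta^3=O(\lambda^{-1/2})$. Since $\tau_{(L,\infty)}\to0$ as $L\to\infty$, $Y_{(0,\infty)}$ is asymptotically normal as well. The Cramér–Wold device gives the assertion for Poisson directions.

*Step 2: Stahel's directions.* Choose $\varepsilon=\varepsilon_n\to0$ with $N/n+N^{-1/2}=o(\varepsilon)$. Let $N_0$ be an independent Poisson variable with mean $\lambda=(1-2\varepsilon)N$, and let $U=\sum_{j\ne l}|I_j\cap I_l|$. Since $EU\le p^2N^2/n$, with probability tending to 1 we have

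$$U\le\varepsilon N,\qquad |N_0-\lambda|\le\varepsilon N.$$

Condition on a design and a value of $N_0$ with these properties. At least $N_0$ subsamples are disjoint from all the others. Let $\mathcal A_0$ consist of the directions of the first $N_0$ of these, and now write $\theta_0=\theta_{\mathcal A_0}$ and $\mathbf Z_0=\int\theta_0^2\mathbf Q\,d\nu$. These directions are independent and uniform up to sign. Hence the unconditional law of $\mathbf Z_0$ is within $o(1)$, in total variation, of the law in Step 1. It suffices to show that, conditionally,

$$E\|\mathbf Z-\mathbf Z_0\|^2\le C\varepsilon N^{-1-2\alpha}. \tag{A.7}$$

We have $\theta=\min(\theta_0,\theta_*)$, where $\theta_*$ comes from the remaining directions, at most $3\varepsilon N$ in number. The function $\theta_*$ is independent of $\mathcal A_0$ and has a rotation-invariant law. Thus

$$E(\mathbf Z\mid\mathcal A_0)-\mathbf Z_0=\int\varphi(\theta_0)\mathbf Q\,d\nu,\qquad\varphi(t)=E\min\{t,\theta_*(u)\}^2-t^2.$$

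A union bound gives $|\varphi(t)|\le t^2P(\theta_*(u)<t)\le C\varepsilon Nt^{d+2}$. By the independent case of Lemma 4, this matrix has second moment at most $C\varepsilon^2N^{-1-2\alpha}$.

For $\mathbf Z-E(\mathbf Z\mid\mathcal A_0)$, apply the Efron–Stein inequality, given $\mathcal A_0$, to the observations in the remaining subsamples. For such an observation $\theta_i\le\theta_0$, so (A.5) and (A.6) hold with $s=2$, with $\theta_0$ in place of $\bar\theta_j$, and with $j,l$ ranging over the remaining subsamples. The second moment is at most

$$C\{p(N-N_0)+U\}N^{-2-2\alpha}\le C\varepsilon N^{-1-2\alpha}.$$

This proves (A.7). ∎

### Proof of Theorems 1 and 2

Let $M_0,\mathbf M_1,\mathbf M_2$ be the averages of $w_i$, $w_ix_i$, and $w_ix_ix_i'$ for the exact estimator, and use tildes for the subsampling estimator. Lemma 2 with $\mathcal A=\mathbb S$ gives

$$(M_0,\mathbf M_1,\mathbf M_2)=(m_0,\mathbf 0,m_2\mathbf I/p)+O_P(n^{-1/2}).$$

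For $k=0,2$, let $\varphi_k(t)=E\{R^kw(R\cos t)\}-m_k$. By (A.3) and dominated convergence,

$$|\varphi_k(t)|\le Ct^2,\qquad\varphi_k(t)=m_k\gamma_kt^2/2+o(t^2)\quad(t\to0). \tag{A.8}$$

The term containing $e_n$ in (A.1) is the same for both estimators. By Lemma 3, and because $\theta$ is even, the following hold up to terms $o_P(n^{-1/2})$:

$$\tilde M_0-M_0=\int\varphi_0(\theta)\,d\nu,\qquad\tilde{\mathbf M}_1-\mathbf M_1=\mathbf 0,\qquad\tilde{\mathbf M}_2-\mathbf M_2=\int\varphi_2(\theta)uu'\,d\nu.$$

Both integrals are $o_P(1)$. Theorem 1(a) follows from $\mathbf t=\mathbf M_1/M_0$.

Also $\mathbf V=\mathbf M_2/M_0+O_P(n^{-1})$, and likewise for $\tilde{\mathbf V}$. Separating the trace from the traceless part, and using (A.8) with $\sup\theta=o_P(1)$, we obtain

$$\tilde{\mathbf S}-\mathbf S=\{1+o_P(1)\}\frac p{m_2}\mathbf Z(\varphi_2)+o_P(n^{-1/2}), \tag{A.9}$$

$$\log\tilde v-\log v=\Big\{\frac{\gamma_2-\gamma_0}2+o_P(1)\Big\}\int\theta^2d\nu+o_P(n^{-1/2}). \tag{A.10}$$

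By Lemma 1, $\int\theta^2d\nu=O_P(\rho^2)$. On the other hand, $N$ caps of radius $cN^{-1/d}$ cover at most half of $\mathbb S$ when $c$ is small. So $\int\theta^2d\nu\ge cN^{-\alpha}$ for any $N$ directions. Since (6) is equivalent to $\sqrt nN^{-\alpha}\to0$, (A.10) proves Theorem 1(c).

If $N>n^d$, then $\|\mathbf Z(\varphi_2)\|\le C\int\theta^2d\nu=O_P(n^{-2})$. Otherwise, Lemma 4 gives

$$\mathbf Z(\varphi_2)=O_P\{N^{-\alpha}(N^{-1/2}+n^{-1/2})\}.$$

With (A.9), this proves the sufficiency of (5).

Now let $N/n\to0$. For each $\varepsilon>0$, the function $\varphi_2(t)-m_2\gamma_2t^2/2$ is the sum of a function bounded by $\varepsilon t^2$ and one bounded by $C_\varepsilon t^3$. By Lemma 4,

$$\mathbf Z(\varphi_2)=\tfrac12m_2\gamma_2\mathbf Z+o_P(N^{-1/2-\alpha}). \tag{A.11}$$

Lemma 5 and (A.9) now give (9), where $\mathbf W_n$ converges in law to $\mathbf W$ and is, up to $o_P(1)$, a function of the directions.

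If (5) fails, then $N=O(n^{(p-1)/(p+3)})=o(n)$ along a subsequence. Along it, (9) shows that $\sqrt n(\tilde{\mathbf S}-\mathbf S)$ does not tend to $\mathbf 0$ in probability. This completes Theorem 1.

It remains to prove the joint convergence in Theorem 2. By equicontinuity, $\sqrt n\mu_n$ and $\sqrt n(\sigma_n-1)$ can be uniformly approximated, with probability close to 1, by step functions on a fixed finite partition of $\mathbb S$, with values $O_P(1)$. Since $(1+R)w'(R)g$ is bounded, the law of large numbers on each cell shows that $(P_n-P)[w'(R)e_ng]=o_P(n^{-1/2})$. Substituting Assumption 1 in (A.1) then gives

$$\sqrt n(\mathbf S-\mathbf I)=n^{-1/2}\sum_i\zeta(x_i)+o_P(1).$$

Here $\zeta$ is bounded, centered, symmetric, and of trace 0, and $\zeta(Ox)=O\zeta(x)O'$ for orthogonal $O$. The orthogonal group acts irreducibly on symmetric matrices of trace 0, so the normal limit has the form $\kappa^{1/2}\mathbf W^*$.

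At most $pN=o(n)$ observations belong to a subsample, and they contribute $o_P(1)$ to the normalized sum. Given the design, the other observations are independent of the directions. The two limits are therefore independent. ∎

### Proof of Theorem 3

Projecting the original data on $a$ amounts to projecting the $y_i$ on $\Sigma^{1/2}a/\|\Sigma^{1/2}a\|$. If $a$ is uniform, this vector has density $f_\Sigma$ with respect to $\nu$. So let $\theta$ now be defined from $N$ independent directions with this density.

Since $f_\Sigma$ is continuous and positive,

$$P(N^{1/d}\theta(u)>s)\le e^{-cs^d},\qquad P(N^{1/d}\theta(u)>s)\to\exp\{-c_pf_\Sigma(u)s^d\}.$$

Thus $\sup\theta=o_P(1)$, and Lemma 2 applies. The conclusion of Lemma 3 also holds: given the directions, the quantity there is centered and has variance at most $C\sup\theta^4/n$. Hence (A.9) holds for $\hat{\mathbf S}$.

For $u_*\ne\pm u$, small caps around $u$ and $u_*$ are disjoint, so the joint tail probability converges to the product of the two limits. The exponential bound gives convergence of means and covariances, with a uniform bound. Consequently, in $L^2$,

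$$N^\alpha\int\theta^2\mathbf Q\,d\nu\to c_p^{-\alpha}\Gamma(1+\alpha)\int f_\Sigma^{-\alpha}\mathbf Q\,d\nu.$$

Together with (A.8) and $\int\theta^2d\nu=O_P(N^{-\alpha})$, this proves (10).

Let $Y=u'\Sigma^{-1}u$ with $u\sim\nu$. If $\gamma_2>0$, then $\operatorname{tr}(\Sigma^{-1}\mathbf B)$ is a positive multiple of $\operatorname{cov}(Y^{p/d},Y)$. This covariance is positive unless $Y$ is constant, that is, unless $\Sigma$ is a multiple of $\mathbf I$. The last assertion follows from (10). ∎

### Proof of Theorem 4

*The limit.* For fixed $N$, the subsamples are disjoint with probability tending to 1, and the directions are then independent and uniform. Put $h(u)=\max_j|a_j'u|$. Since $N\ge p$, $\min_uh(u)>0$ almost surely.

By (A.2) and Assumption 2, the weighted moments differ by $o_P(1)$ from $P_n[w(Rh(u))g]$. Given the design and the directions, the summands are bounded, and all but $pN$ of the observations are iid with the original law. The law of large numbers shows that $\tilde{\mathbf S}$ converges in law to

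$$\mathbf S_N=\mathbf I+\frac{p\,\mathbf T}{\int\Psi(h)\,d\nu},\qquad\mathbf T=\int\Psi(h)\mathbf Q\,d\nu,\qquad\Psi(s)=E\{R^2w(Rs)\}. \tag{A.12}$$

The function $\Psi$ is nonincreasing and locally Lipschitz on $(0,1]$, and $s|\Psi'(s)|\le q\Psi(s)$. Also $\Psi(s)=O(s^{-2})$ and $P(h(u)\le s)=O(s^N)$. Hence $\mathbf T$ is square integrable, and $E\mathbf T=\mathbf 0$. In the rest of the proof of (11), $C$ is absolute and $C_q$ depends only on $q$.

*An inequality for sets.* We need a spherical version of the level-2 inequality of Boolean analysis (see O'Donnell 2014, chap. 9). Let $\mathbf D$ be symmetric with trace 0, norm 1, and eigenvalues $\lambda_i$. Let $z$ be standard normal in $\Re^p$. Jensen's inequality applied to $\|z\|^2$ gives

$$\int e^{pu'\mathbf Du/4}d\nu\le Ee^{z'\mathbf Dz/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le e^{1/8},$$

where we used $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. Apply Jensen's inequality again on a set $\mathcal E\subset\mathbb S$, and maximize over $\mathbf D$. Together with $\|\mathbf Q\|\le1$, this gives

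$$\Big\|\int_{\mathcal E}\mathbf Q\,d\nu\Big\|\le4\nu(\mathcal E)\,L(\nu(\mathcal E)),\qquad L(t)=\min\Big\{1,\frac{2+\log(1/t)}p\Big\}. \tag{A.13}$$

Note that $tL(t)^2$ is nondecreasing on $(0,1]$.

*Estimates for caps.* Let

$$G(s)=\nu\{a:|a'u|>s\}=d\,c_p\int_s^1(1-t^2)^{d/2-1}dt,\qquad\Lambda=-\log G.$$

For $p\ge3$, $G$ is the tail of a log-concave density, and for $p=2$ it is concave. So $\Lambda$ is convex, with $\Lambda(0)=0$. Hence $\Lambda(s)/s$ is nondecreasing and $s\Lambda'(s)\ge\Lambda(s)$.

From $\int_s^1t|G'(t)|\,dt=c_p(1-s^2)^{d/2}$ we get

$$sG(s)\le c_p(1-s^2)^{d/2}\le G(s).$$

Also $c_p=\int|a'u|\,d\nu(a)\ge1/p$, and $p^\alpha\le4$. It follows that

$$s\Lambda'(s)\ge\frac{d\,s^2}{1-s^2},\qquad1-s^2\le4e^{-\alpha\Lambda(s)}.$$

Writing $y=\Lambda(s)$, we conclude that

$$\frac{L(G(s))}{s\Lambda'(s)}\le\frac Cp\Big(1+\frac1y\Big)e^{-\alpha y}. \tag{A.14}$$

Indeed, for $y\le2d$ use $L\le(2+y)/p$, $s\Lambda'\ge y$, and $\alpha y\le4$. For $y>2d$ use $L\le1$ and the preceding two inequalities, noting that $s^2\ge1/2$.

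Define $s_N$ by $G(s_N)=1/(2N)$, and put $y_N=\log(2N)$. A union bound gives $\nu(h>s_N)\le1/2$ for any directions. Hence

$$\int\Psi(h)\,d\nu\ge\Psi(s_N)/2. \tag{A.15}$$

The bound on $\Psi'$ and the monotonicity of $\Lambda(s)/s$ give

$$\Psi(s)\le\Psi(s_N)\max(1,s_N/s)^q\le\Psi(s_N)\max(1,y_N/y)^q. \tag{A.16}$$

*The effect of one direction.* Define $h^-$ and $\mathbf T^-$ by omitting $a_N$, and let $\mathcal E_s=\{u:h^-(u)\le s<|a_N'u|\}$. Then

$$\mathbf T^--\mathbf T=\int_0^1|\Psi'(s)|\int_{\mathcal E_s}\mathbf Q\,d\nu\,ds.$$

With $G=G(s)$, we have $\nu(\mathcal E_s)\le G$ and $E\nu(\mathcal E_s)=G(1-G)^{N-1}$. By (A.13) and the monotonicity of $tL(t)^2$,

$$E\Big\|\int_{\mathcal E_s}\mathbf Q\,d\nu\Big\|^2\le16\,G^2L(G)^2(1-G)^{N-1}.$$

Apply Minkowski's inequality, change variables to $y=\Lambda(s)$, and use (A.14) and (A.16). The result is

$$(E\|\mathbf T^--\mathbf T\|^2)^{1/2}\le\frac{C_q\Psi(s_N)}p\int_0^\infty\max\Big(1,\frac{y_N}y\Big)^q\Big(1+\frac1y\Big)e^{-(1+\alpha)y}(1-e^{-y})^{(N-1)/2}dy.$$

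On $y\ge y_N/2$ the first two factors are at most $C_q$. Substituting $t=e^{-y}$, and recalling that $\alpha\le2$, we bound this part of the integral by

$$C_q\int_0^\infty t^\alpha e^{-(N-1)t/2}dt\le C_qN^{-1-\alpha}.$$

On $y<y_N/2$, since $N\ge2q+3$,

$$(1-e^{-y})^{(N-1)/2}\le y^{q+1}\exp\{-(N-2q-3)/\sqrt{8N}\}.$$

This part is therefore at most $(1+y_N)^{q+2}\exp\{-(N-2q-3)/\sqrt{8N}\}\le C_qN^{-3}\le C_qN^{-1-\alpha}$.

The Efron–Stein inequality now gives

$$E\|\mathbf T\|^2\le N\,E\|\mathbf T^--\mathbf T\|^2\le C_q\,p^{-2}\Psi(s_N)^2N^{-1-2\alpha}.$$

Together with (A.12) and (A.15), this proves (11).

*The lower bound.* Let $N\to\infty$ with $p$ fixed. With probability tending to 1, $h=\cos\theta$ and $\mathbf T=\mathbf Z(\varphi_2)$. The denominator in (A.12) tends to $m_2$ in probability. By (A.11) and Lemma 5 in the independent case, $N^{1/2+\alpha}(\mathbf S_N-\mathbf I)$ converges in law to $\gamma_2K_p^{1/2}\mathbf W$.

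Since $E\|\mathbf W\|^2=(p-1)(p+2)$ and $c_p\le1$, Fatou's lemma and (8) show that the left side of (12) is at least

$$\gamma_2^2K_p(p-1)(p+2)\ge\gamma_2^2\,\Gamma(1+\alpha)^2\ge\tfrac34\gamma_2^2.$$

The last step uses $\Gamma>.88$ on $(0,\infty)$. ∎

## APPENDIX B: EXPLICIT CALCULATION OF $\tau$

By Fubini's theorem, $\int\omega(z,s,s_*)\,dz=s^ds_*^d$. Also

$$\omega\le e^\omega-1\le\omega\exp\{\min(s,s_*)^d\}.$$

Substituting $x=s^d$ and $y=s_*^d$ in (7) gives

$$\alpha^2\int_0^\infty\!\!\int_0^\infty(xy)^\alpha e^{-x-y}\,dx\,dy\le\tau\le\alpha^2\int_0^\infty\!\!\int_0^\infty(xy)^\alpha e^{-\max(x,y)}\,dx\,dy,$$

which is (8).

For $p=2$, $dz$ is half of Lebesgue measure on the line. If $s\ge s_*$, then $\omega=s_*$ for $|z|\le s-s_*$, and $\omega$ decreases linearly to 0 at $|z|=s+s_*$. Hence

$$\int(e^\omega-1)\,dz=(s-s_*)(e^{s_*}-1)+2(e^{s_*}-1-s_*).$$

Integrating over $s\ge s_*=y$ and using symmetry,

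$$\tau=8\int_0^\infty y\{(3y+4)e^{-y}-(2y^2+5y+4)e^{-2y}\}\,dy=8(10-3)=56.$$

Since $c_2=2/\pi$, we obtain $K_2=7\pi^4/16$.
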